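# An Exact Sampling Theorem for Snapshot Compressive Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot compressive imaging (SCI) camera multiplies $B$ frames or spectral channels by masks and records their sum. Existing recovery guarantees give sufficient conditions only, and the one for GAP-net requires independent Gaussian masks and a rescaled projection step. We determine exactly when one snapshot recovers all stationary scenes with a given matrix-valued spectral density. The result holds for every spectral density and every stationary mask with trivial tail, including binary masks, moving masks and the shifted mask of spectral SCI. Having more measurements than degrees of freedom is not sufficient. We prove that every further obstruction comes from a submodel generated by finitely supported filters, and we give an exact formula for the number of degrees of freedom lost. When none are lost, the unmodified generalized alternating projection (GAP) iteration converges to the scene, using a convolutional denoiser that does not depend on the mask. Otherwise no decoder recovers the Gaussian scene. We then compute sharp thresholds. Continuous masks recover every scene with at most one degree of freedom per pixel, while fair binary masks guarantee exactly one half. With fair binary masks, non-resonant layered motion has threshold $1-2^{-B}$, and the threshold for generic spectral mixtures is the throughput of a finite queue.

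**Keywords:** Compressive imaging, snapshot, coded aperture, generalized alternating projection, Landau rate, shift-invariant space, convergence.

## I. Introduction

SCI records a three-dimensional data cube on a two-dimensional detector in one exposure. An optical encoder multiplies each slice of the cube by a mask and adds the results. In video SCI the masks come from a micromirror array or a moving aperture [2]. In spectral SCI they are shifted copies of one aperture, produced by a disperser [3]. A software decoder then estimates the cube.

Meng, Jalali and Yuan [1] proposed a single decoder for both systems. Their GAP-net alternates a Euclidean projection onto the measurement constraint with a convolutional denoiser. In experiments it works with physical masks, including shifted ones, and it tolerates a change of mask after training. Their convergence theorem concerns a different setting: the mask entries are i.i.d. Gaussian, the projection step is multiplied by $B$, and the iterates reach a neighborhood of the signal.

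This leaves a basic question open. For the masks that cameras use, which scenes does one snapshot determine, and does the actual iteration find them? We answer it for the signal class of classical sampling theory [4], namely stationary scenes described by their spectrum.

### A. Related work

Jalali and Yuan [5] bounded the SCI reconstruction error in terms of the rate and distortion of a compression code, for Gaussian masks. Later bounds cover generative models [1], independent and Markov binary masks [6], and untrained networks [7]. These results allow nonlinear signal classes, but they have no matching converse and do not identify an exact recovery threshold. A global convergence proof for unit-step GAP was proposed in [8], and an error in it is reported in [1]. Restricted isometry bounds for block-diagonal matrices [9] are also sufficient conditions. Exact rank thresholds for Gaussian mixtures are known for dense random measurements [10].

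For a single channel, the necessary sampling density goes back to Landau [4]. Uniqueness sets that work for large families of spectra are constructed in [11], [12], and completeness of determinantal samples is proved in [13], [14]. The difficulty addressed here appears only with several channels. The signal subspace then varies with frequency, and it can align with the mask in ways that a density count does not detect.

Our criterion has the form of Rado's condition for independent transversals [15]. The proof uses von Neumann dimension [16] and the zero-one law. For finite-range operators, kernels are known to be spanned by finitely supported vectors [17]. That fact does not apply here, because the scene model may have infinite range and contain no finitely supported vector. Lemma 3 is a version of the theorem that an almost invariant subspace is close to an invariant one [18], [19]. It uses the standard device of the largest minimizer of a submodular function, and we claim no novelty for it. The main new step is Lemma 4.

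### B. Contributions of this work

- Theorem 1 gives an exact formula for the degrees of freedom lost by an SCI camera. It assumes no regularity of the spectrum, and neither continuity nor independence of the mask entries.
- Theorem 2 shows that unit-step GAP converges to the scene exactly when this loss is zero, including at the critical rate. For Gaussian scenes, no decoder has a better threshold.
- Corollaries 1 and 2 give the rate that a mask guarantees for all scenes, and a single-pixel formula for multiband scenes.
- Corollaries 3 and 4 give sharp thresholds for layered motion and for spectral mixtures. Video and spectral SCI can have different thresholds even with the same mask.

The results concern exact recovery in the limit of a large sensor. They give no convergence rate, and nonlinear decoders may do better on non-Gaussian scenes.

## II. Video SCI and Spectral SCI

### A. Forward model of video SCI

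Pixels are indexed by $n\in\mathbb Z^D$, with $D=2$ for images. Frames are indexed by $b=0,\dots,B-1$, where $B\ge2$. Let $x_n,m_n\in\mathbb R^B$ collect the scene and mask values at pixel $n$. The snapshot is
$$y_n=(Hx)_n=m_n^\top x_n. \tag{1}$$
For *independent masks*, the entries $m_{n,b}$ are i.i.d. For a *moving mask*, $m_{n,b}=\mu_{n-bh}$, where the aperture $\mu$ has i.i.d. entries and $h=(1,0,\dots,0)$.

### B. Forward model of spectral SCI

In the single-disperser system (CASSI), the cube $x^0$ passes through the aperture and is then sheared:
$$y_n=\sum_b\mu_{n-bh}\,x^0_{n-bh,b}.$$
This is (1) with the moving mask and the sheared scene $x_{n,b}=x^0_{n-bh,b}$.

We call a random mask **admissible** if it is stationary and its tail $\sigma$-field $\bigcap_{F\text{ finite}}\sigma(m_n:n\notin F)$ is trivial. By Kolmogorov's zero-one law, this includes every sliding finite-window function of an i.i.d. field, and hence all the masks above. An admissible mask is **fair binary** if $m_0$ is uniform on $\{0,1\}^B$. This covers both independent and shifted Bernoulli$(1/2)$ masks.

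### C. Scene model

Let $\mathcal H=\ell^2(\mathbb Z^D;\mathbb C^B)$, with standard basis $\delta_{n,b}$ and shifts $(S_jf)_n=f_{n-j}$. The Fourier transform is $\hat f(\xi)=\sum_nf_ne^{-2\pi i\xi\cdot n}$ for $\xi\in[-\frac12,\frac12)^D$. We write $\Pi_X$ for the orthogonal projection onto $X$, and $X\vee Y$ for the closure of $X+Y$.

A **model** is a deterministic closed shift-invariant subspace $V\subset\mathcal H$. Every model has the form
$$V=\{f:\hat f(\xi)\in V(\xi)\text{ for a.e. }\xi\}$$
for a measurable family of subspaces $V(\xi)\subset\mathbb C^B$. Intersections and closed sums are computed fiber by fiber. The model generated by the shifts of vectors $g_l$ has fibers $\operatorname{span}_l\hat g_l(\xi)$. See [20] for these facts.

A **scene** is a real random field
$$x=\sum_{n\in\mathbb Z^D}\sum_{l=1}^Bw_{n,l}\,S_ng_l, \tag{2}$$
where the $g_l\in\mathcal H$ are real. The real variables $w_{n,l}$ are centered, uncorrelated and of unit variance, and $w$ is independent of the mask. The scene is *Gaussian* if they are i.i.d. Gaussian. Its spectral density is $\Sigma=GG^*$, where $G=[\hat g_1,\dots,\hat g_B]$. Every spectral density of a real stationary field arises this way.

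The model of the scene has fibers $V(\xi)=\operatorname{range}\Sigma(\xi)$. Its number of degrees of freedom per detector pixel is
$$d=\int\operatorname{rank}\Sigma(\xi)\,d\xi.$$
For example, a video occupying a fraction $\rho$ of its space-time spectrum has $d=\rho B$.

## III. GAP-net for SCI

Starting from $v^{(0)}=H^\top y$, GAP-net [1] computes
$$x^{(k+1)}=v^{(k)}+H^\top(HH^\top)^\dagger\big(y-Hv^{(k)}\big),\qquad v^{(k+1)}=\mathcal D\big(x^{(k+1)}\big). \tag{3}$$
The pseudoinverse accounts for pixels with $m_n=0$. Put
$$\mathcal K=\{f\in\mathcal H:m_n^\top f_n=0\text{ for all }n\},\qquad P=I-\Pi_{\mathcal K}.$$
The projection $P$ acts on each pixel separately, and the first step of (3) is $v\mapsto v+P(x-v)$.

We use the ideal denoiser $\mathcal D=\Pi_V$ and its finite approximations $\mathcal D_R$. The frequency response of $\mathcal D_R$ is the Fejér mean of order $R$ of $\xi\mapsto\Pi_{V(\xi)}$. Thus $\mathcal D_R$ is one real convolutional layer with kernel supported in $[-R,R]^D$. It has norm at most one and converges strongly to $\Pi_V$. On a stationary field, $\Pi_V$ means the mean-square limit of $\mathcal D_R$. Neither denoiser depends on the mask.

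## IV. Theoretical Analysis

For a subspace $X$ that depends on the mask and shifts along with it, define its dimension per pixel by
$$\dim X=\sum_b\mathbb E\langle\Pi_X\delta_{0,b},\delta_{0,b}\rangle.$$
Ordinary dimension is written $\dim_{\mathbb C}$. For a model, $\dim V=\int\dim_{\mathbb C}V(\xi)\,d\xi$. The **defect**
$$\operatorname{def}(V)=\dim(V\cap\mathcal K)$$
counts the degrees of freedom per pixel that the camera does not see.

A **finite impulse response (FIR) model** is a model generated by the shifts of finitely many finitely supported vectors. Its dimension is an integer (Lemma 2). Examples are $\{0\}$, $\mathcal H$, the static videos, and the videos that translate by one pixel per frame.

Let $Q_L=\{0,\dots,L-1\}^D$, and let $\mathcal H_L$ be the space of vectors supported in $Q_L$. The **capacity** of the camera on an FIR model $U$ is
$$c(U)=\lim_{L\to\infty}L^{-D}\,\mathbb E\dim_{\mathbb C}H(U\cap\mathcal H_L). \tag{4}$$
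This is a limit of normalized ranks of finite matrices. It exists by Lemma 1.

**Theorem 1 (sampling theorem).** *For every admissible mask and every model $V$,*
$$\operatorname{def}(V)=\max_{U\ \mathrm{FIR}}\big[\dim(V\cap U)-c(U)\big]. \tag{5}$$
*In particular, $H$ is almost surely injective on $V$ if and only if*
$$\int\dim_{\mathbb C}\big(V(\xi)\cap U(\xi)\big)\,d\xi\le c(U)\quad\text{for every FIR model }U. \tag{6}$$

The left side of (6) does not involve the mask, and the right side does not involve the scene. The choice $U=\mathcal H$ gives the obvious requirement $d\le\Pr(m_0\ne0)$. Section V-B shows that other choices are needed.

Stationarity of the mask alone is not enough. Let $m_n$ alternate between $(1,0)$ and $(0,1)$ along $h$, with a random offset. Every nonzero FIR model then has capacity at least $1/2$, by Lemma 5. Yet a scene confined to the first frame aliases whenever its band is invariant under $\xi\mapsto\xi+h/2$, however small the band is.

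**Theorem 2 (convergence and optimality of GAP).** *Let the mask be admissible, and let $x$ be a scene with model $V$.*

*(a) With $\mathcal D=\Pi_V$, the iteration (3) satisfies $\mathbb E\|x_0-v_0^{(k)}\|^2\to0$ if and only if (6) holds.*

*(b) Suppose (6) holds, and let $\varepsilon>0$. There are $K$ and $R$ such that the $K$-stage network with denoiser $\mathcal D_R$, run on the sensor $Q_L$ with zero padding, satisfies*
$$\limsup_{L\to\infty}L^{-D}\sum_{n\in Q_L}\mathbb E\big[\|x_n-v_n^{(K)}\|^2\,\big|\,m\big]\le\varepsilon\quad\text{for almost every mask }m.$$

*(c) Let $x$ be Gaussian and $\lambda>0$. Let $V_\lambda(\xi)$ be spanned by the eigenvectors of $\Sigma(\xi)$ with eigenvalue at least $\lambda$. Every estimator $\tilde x=\tilde x(y,m)$ satisfies*
$$\mathbb E\|x_n-\tilde x_n\|^2\ge\lambda\operatorname{def}(V_\lambda)\quad\text{for all }n.$$
*If (6) fails, the right side is positive for all small $\lambda$.*

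Both theorems are proved in Section VI. We call a scene **recoverable** if (6) holds.

In part (b), one finite network serves almost every mask and every large sensor. This is the kind of flexibility observed in [1]. The network is a linear map of $H^\top(HH^\top)^\dagger y$ with norm at most $K$. Noise or model mismatch in that input is therefore amplified by at most $K$.

## V. Recovery Thresholds

We write $|A|$ for the measure of a band $A$, and $t_+=\max(t,0)$. Bands are arbitrary measurable sets, symmetric about the origin because scenes are real.

### A. Flexibility with respect to the mask

For a subspace $E\subset\mathbb C^B$, let
$$\varphi(E)=\Pr(m_0^\top a\ne0\text{ for some }a\in E).$$
This is the capacity of the FIR model with constant fiber $E$. Define
$$\theta=\inf_{a\in\mathbb R^B\setminus\{0\}}\Pr(m_0^\top a\ne0).$$

**Corollary 1 (universal rate).** *For an admissible mask, every scene with $d\le\theta$ is recoverable. For every $d\in(\theta,B]$, some scene is not. Moreover:*

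- *$\theta=1$ if $m_0$ has a density;*
- *$\theta=1-1/M$ if the entries of $m_0$ are i.i.d. uniform on $M$ levels;*
- *$\theta\le\frac12+\frac1{2B}$ for every $\{0,1\}$-valued mask.*

Thus a single shifted gray-scale aperture attains the Landau rate $d=1$ for every spectrum. A fair binary mask guarantees exactly half of that rate. No binary design improves the guarantee by more than $1/(2B)$.

Call $V$ **multiband** if $V(\xi)$ takes countably many values. This includes every model specified by a support in the three-dimensional Fourier domain.

**Corollary 2 (multiband scenes).** *For an admissible mask and a multiband model,*
$$\operatorname{def}(V)=\max_{E\subset\mathbb C^B}\Big[\int\dim_{\mathbb C}\big(V(\xi)\cap E\big)\,d\xi-\varphi(E)\Big].$$

Only the law of the mask at one pixel appears. On multiband videos, a moving aperture therefore loses exactly as many degrees of freedom as $B$ independent masks.

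### B. Video SCI

Consider a sum of $q\le B$ uncorrelated layers. Layer $l$ has spatial band $A_l$ and moves with velocity $u_l\in\mathbb R^D$ pixels per frame. With $\nu(t)=(1,t,\dots,t^{B-1})^\top$, the model is
$$V(\xi)=\operatorname{span}\{\nu(e^{-2\pi i\xi\cdot u_l}):\xi\in A_l\}.$$
Call the velocities **non-resonant** if $\sum_la_lu_l\notin\mathbb Z^D$ for every nonzero integer vector $a$ with all $|a_l|<B$. Almost all velocities are non-resonant.

**Corollary 3 (layered motion).** *For non-resonant velocities and any fair binary mask,*
$$\operatorname{def}(V)=\Big(\sum_l|A_l|-\big(1-2^{-B}\big)\Big)_+.$$

Recovery is thus possible up to the fraction of pixels that receive any light.

Resonance can lower the threshold. Take $B=2$ and one layer $\alpha$ with band $A$ and velocity $h$, so that
$$y_n=m_{n,0}\alpha_n+m_{n,1}\alpha_{n-h}.$$
Here $V$ lies in a one-dimensional FIR model $U_0$, and (6) reduces to $|A|\le c(U_0)$.

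To compute $c(U_0)$ for independent fair binary masks, link $n-h$ to $n$ when $m_n=(1,1)$. A maximal linked run carries one null vector, unless an equation at one of its ends forces that vector to vanish. A run with a free left end starts at $n$ exactly when $m_{n,0}=0$. Its right end is then free with probability $2/3$. Null vectors thus have density $1/3$, and $c(U_0)=2/3$.

For $2/3<|A|\le3/4$, this scene satisfies (6) for every $U$ with constant fibers, including $\mathcal H$, but it is not recoverable.

### C. Spectral SCI

In the linear mixing model, $x^0_{n,b}=\sum_{l=1}^qs_{l,b}\,\alpha_{n,l}$. The material spectra $s_1,\dots,s_q\in\mathbb R^B$ are linearly independent. We assume that the abundance field $\alpha$ has a spectral density of rank $q$ on a band $A$, and zero elsewhere. Let $V$ be the model of the sheared scene.

Consider the Markov chain
$$W_n=\min\{B,\ (W_{n-1}-1)_++q\mu_n\},\qquad\mu_n\text{ i.i.d. Bernoulli}(1/2). \tag{7}$$
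It describes a queue with room for $B$ jobs, arrivals in batches of $q$, and one service per step. Let $\kappa_q$ be the stationary probability that $W_n>0$.

**Corollary 4 (CASSI).** *For a Bernoulli$(1/2)$ aperture and Lebesgue-almost every choice of spectra,*
$$\operatorname{def}(V)=(q|A|-\kappa_q)_+.$$
*With $\gamma=(\sqrt5-1)/2$,*
$$\kappa_1=\tfrac12,\qquad\kappa_2=1-\tfrac1{2B},\qquad\kappa_q\ge1-\tfrac12\gamma^{B-1}\ \ (q\ge3),\qquad\kappa_B=1-2^{-B}.$$
*For the same scene and moving mask without the shear, the formula holds with $1-2^{-B}$ in place of $\kappa_q$.*

For the $B=28$ channels used in [1], the thresholds on $q|A|$ are $1/2$ for one material and $55/56$ for two. For three or more they exceed $1-1.2\times10^{-6}$. A dispersion of two pixels per channel, as in those experiments, splits each detector row into two interleaved copies of the problem and gives the same values.

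## VI. Proof of the Main Results

The plan is to consider the signals in $V$ whose snapshot has finite support. By the zero-one law, their closure is deterministic. We enlarge it to an FIR model without increasing its capacity, and this FIR model attains the maximum in (5).

### A. Dimension

We use closed subspaces that are measurable functions of the mask, or of independent copies of it, and that are equivariant under shifts in $L\mathbb Z^D$ for some $L$. For these, set
$$\dim X=L^{-D}\sum_{n\in Q_L}\sum_b\mathbb E\langle\Pi_X\delta_{n,b},\delta_{n,b}\rangle.$$
This agrees with the earlier definition when $X$ is equivariant under all shifts. By stationarity, the same expression defines a faithful normal trace on bounded equivariant operators. We therefore have the standard properties of von Neumann dimension [16]:

- It is monotone, and continuous along monotone sequences.
- Nested subspaces of equal dimension coincide almost surely.
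- It satisfies
$$\dim(X\vee Y)+\dim(X\cap Y)=\dim X+\dim Y. \tag{8}$$

For $X'\subset X$, applying (8) to $X'$ and $X\cap Y$ gives
$$0\le\dim(X\cap Y)-\dim(X'\cap Y)\le\dim X-\dim X'. \tag{9}$$
It follows that
$$\Delta(X,Y)=\dim X+\dim Y-2\dim(X\cap Y)$$
is a metric. Indeed, (9) gives
$$\dim X-\dim(X\cap Z)\le[\dim X-\dim(X\cap Y)]+[\dim Y-\dim(Y\cap Z)],$$
and adding the same inequality with $X$ and $Z$ exchanged gives the triangle inequality.

For any model $X$, define
$$c(X)=\dim X-\dim(X\cap\mathcal K)=\dim(X\vee\mathcal K)-\dim\mathcal K. \tag{10}$$
The second form shows that $c$ is monotone.

A *block subspace* is an equivariant orthogonal sum $X=\bigoplus_{n\in L\mathbb Z^D}X_n$ with $X_n\subset S_n\mathcal H_L$. Its dimension is $L^{-D}\mathbb E\dim_{\mathbb C}X_0$. Call $Z$ **local** if it is equivariant under all shifts and its finitely supported vectors are almost surely dense in it.

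**Lemma 1.** *Let $Z$ be local, and put $Z^{[L]}=\bigoplus_{n\in L\mathbb Z^D}(Z\cap S_n\mathcal H_L)$. Then $\dim Z^{[L]}\to\dim Z$. For FIR models, the limit (4) exists and agrees with (10).*

*Proof.* Let $Z_R$ consist of the vectors of $Z$ supported in $[-R,R]^D$, and put
$$t_R=\sum_b\mathbb E\langle\Pi_{Z_R}\delta_{0,b},\delta_{0,b}\rangle.$$
Locality gives $t_R\uparrow\dim Z$. Each pixel $n$ with $n+[-R,R]^D\subset Q_L$ contributes at least $t_R$ to the sum defining $\dim Z^{[L]}$. Hence, for $L>2R$,
$$(1-2R/L)^D\,t_R\le\dim Z^{[L]}\le\dim Z.$$
This proves the first claim.

An FIR model $U$ is local, and $\mathcal K$ is a block subspace. By rank-nullity, the expression in (4) equals $\dim U^{[L]}-\dim(U^{[L]}\cap\mathcal K)$. By (9), this converges to (10). ∎

### B. The deterministic part of a local subspace

Let $\mathcal F_L$ be the family of deterministic closed subspaces generated by the $L\mathbb Z^D$-shifts of finitely many finitely supported vectors. Then $\mathcal F_1$ is the family of FIR models. A member of $\mathcal F_L$ that is invariant under all shifts belongs to $\mathcal F_1$.

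**Lemma 2.** *The family $\mathcal F_L$ is closed under $\vee$ and $\cap$, and its members have dimensions in $L^{-D}\mathbb Z$. The fibers of an FIR model have almost everywhere constant dimension.*

*Proof.* Grouping pixels into blocks reduces the statement to $L=1$ with $BL^D$ channels. The Fourier transforms of the generators of $X$ are vectors of Laurent polynomials in $z=(e^{-2\pi i\xi_1},\dots,e^{-2\pi i\xi_D})$. Let $\tilde X$ be their span over the field $\mathbb C(z)$.

A nonzero trigonometric polynomial vanishes only on a null set. Applying this to minors shows that $\dim_{\mathbb C}X(\xi)=\dim_{\mathbb C(z)}\tilde X$ almost everywhere.

Closure under $\vee$ is immediate. For intersections, clear denominators in a basis of $\tilde X\cap\tilde Y$. The resulting vectors generate an FIR model contained in $X\cap Y$. By (8) and the corresponding identity over $\mathbb C(z)$, it has the same dimension as $X\cap Y$. So the two are equal. ∎

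In particular, distinct FIR models are at $\Delta$-distance at least one.

**Lemma 3.** *Let $U$ be a model, and let $F\in\mathcal F_L$ satisfy $\Delta(U,F)\le\eta$. Then some FIR model $X$ satisfies $\Delta(U,X)\le3\eta$.*

*Proof.* For $X\in\mathcal F_L$, define
$$\Phi(X)=L^{-D}\sum_{j\in Q_L}\Delta(X,S_jF).$$
Since $(X\cap Y)\vee(X'\cap Y)\subset(X\vee X')\cap Y$, identity (8) gives
$$\dim((X\vee X')\cap Y)+\dim(X\cap X'\cap Y)\ge\dim(X\cap Y)+\dim(X'\cap Y). \tag{11}$$
Consequently,
$$\Phi(X\vee X')+\Phi(X\cap X')\le\Phi(X)+\Phi(X').$$
By Lemma 2, $\Phi$ takes finitely many values. So it has minimizers, and the last inequality shows that they are closed under $\vee$. A minimizer $X$ of largest dimension therefore contains every other minimizer.

Shifts permute the subspaces $S_jF$, so they preserve $\Phi$. Hence $X$ is invariant under all shifts and is an FIR model. By this invariance, all terms of $\Phi(X)$ are equal. Also $\Delta(U,S_jF)\le\eta$ for every $j$, because $U$ is invariant. Thus
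$$\Delta(X,F)=\Phi(X)\le\Phi(F)\le2\eta,$$
and the triangle inequality finishes the proof. ∎

**Lemma 4.** *Let $Z$ be local, and put*
$$U=\{f\in\mathcal H:\Pr(f\in Z)=1\}.$$
*Then $U$ is an FIR model, and $U\subset Z$ almost surely.*

*Proof.* The space $U$ is the kernel of the positive operator $T=\mathbb E(I-\Pi_Z)$, which commutes with shifts. So $U$ is a model. Since $U$ is separable and $Z$ is closed, $U\subset Z$ almost surely.

Let $Z_1,Z_2,\dots$ be computed from independent copies of the mask. Apply the strong law of large numbers to each matrix entry of the contractions $t^{-1}\sum_{s\le t}(I-\Pi_{Z_s})$. Almost surely, they converge to $T$ in the weak operator topology. On that event, every vector of $\bigcap_sZ_s$ lies in $\ker T$. Therefore
$$\bigcap_{s\ge1}Z_s=U\quad\text{almost surely}.$$

Fix $\varepsilon>0$. Choose $t$ with $\dim\bigcap_{s\le t}Z_s\le\dim U+\varepsilon$. By Lemma 1, choose $L$ with $\dim Z-\dim Z^{[L]}\le\varepsilon/t$. Consider the block subspace
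$$Y=\bigcap_{s\le t}Z_s^{[L]}.$$
Using (9) $t$ times shows that $Y$ has codimension at most $\varepsilon$ in $\bigcap_{s\le t}Z_s$. Hence $\Delta(Y,U)\le2\varepsilon$.

We next remove the randomness from $Y$. Let $Y'$ be an independent copy. Since $U$ is deterministic, $\Delta(Y,Y')\le4\varepsilon$. In terms of the blocks at the origin, this says
$$L^{-D}\,\mathbb E\big[\dim_{\mathbb C}Y_0+\dim_{\mathbb C}Y'_0-2\dim_{\mathbb C}(Y_0\cap Y'_0)\big]\le4\varepsilon.$$
By independence, the same inequality holds with $Y_0'$ replaced by some fixed subspace $F_0\subset\mathcal H_L$. Put
$$F=\bigoplus_{n\in L\mathbb Z^D}S_nF_0\in\mathcal F_L.$$
Then $\Delta(Y,F)\le4\varepsilon$, and so $\Delta(U,F)\le6\varepsilon$.

Lemma 3 now gives an FIR model $X_\varepsilon$ with $\Delta(U,X_\varepsilon)\le18\varepsilon$. Distinct FIR models are at distance at least one, so $X_\varepsilon$ is the same for all $\varepsilon<1/36$. Its distance from $U$ is therefore zero. ∎

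### C. Proof of Theorem 1

For every FIR model $U$, (10) and the monotonicity of $c$ give
$$\operatorname{def}(V)\ge\dim(V\cap U\cap\mathcal K)=\dim(V\cap U)-c(V\cap U)\ge\dim(V\cap U)-c(U).$$
It remains to find a $U$ that gives equality.

Define
$$\mathcal K_R=\{f:m_n^\top f_n=0\text{ for all }n\notin[-R,R]^D\},\qquad V_0=\overline{\bigcup_R(V\cap\mathcal K_R)}.$$
By von Neumann's theorem [21], $(\Pi_X\Pi_Y)^k\to\Pi_{X\cap Y}$ strongly for any closed subspaces $X,Y$. So $\Pi_{V\cap\mathcal K_R}$ is a measurable function of the mask outside $[-R,R]^D$. These projections increase to $\Pi_{V_0}$. Every matrix entry of $\Pi_{V_0}$ is thus tail measurable, and hence almost surely constant.

The union defining $V_0$ consists of the $f\in V$ for which $Hf$ has finite support. This description is equivariant under shifts. By stationarity, the deterministic space $V_0$ is therefore a model. Since $V\cap\mathcal K\subset V_0\subset V$, we have
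$$\operatorname{def}(V)=\dim V_0-c(V_0). \tag{12}$$

We claim that $Z=V_0\vee\mathcal K$ is local. The space $\mathcal K$ is an orthogonal sum over single pixels, so it is local. If $f\in V\cap\mathcal K_R$, then
$$f=Pf+\Pi_{\mathcal K}f,$$
and $Pf$ is a vector of $Z$ supported in $[-R,R]^D$. These vectors $Pf$, together with $\mathcal K$, span a dense subspace of $Z$. This proves the claim.

Let $U$ be the FIR model that Lemma 4 associates with $Z$. Because $V_0$ is deterministic, $V_0\subset U\subset Z$. Hence $U\vee\mathcal K=V_0\vee\mathcal K$, and (10) gives $c(U)=c(V_0)$. Since $V_0\subset V\cap U$, (12) yields
$$\operatorname{def}(V)\le\dim(V\cap U)-c(U).$$
This proves (5). Finally, $\operatorname{def}(V)=0$ exactly when $V\cap\mathcal K=\{0\}$ almost surely. ∎

### D. Proof of Theorem 2

For a bounded equivariant operator $T$ depending on the mask, set $Tx=\sum_{n,l}w_{n,l}TS_ng_l$. Orthogonality of the $w_{n,l}$ and stationarity of the mask give
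$$\mathbb E\|(Tx)_0\|^2=\sum_{l,n}\mathbb E\|(Tg_l)_{-n}\|^2=\sum_l\mathbb E\|Tg_l\|^2. \tag{13}$$
This definition agrees with the usual action of pixelwise operators and finite convolutions. By (13), it also agrees with the mean-square definition of $\Pi_V$.

*(a)* The initializations $v^{(0)}=H^\top y$ and $v^{(0)}=0$ both give $x^{(1)}=Px$, so we may use the latter. Since $\Pi_Vx=x$, (3) gives
$$x-v^{(k)}=(\Pi_V\Pi_{\mathcal K})^kx.$$
By von Neumann's theorem, (13) and dominated convergence,
$$\mathbb E\|x_0-v_0^{(k)}\|^2\longrightarrow\sum_l\mathbb E\|\Pi_{V\cap\mathcal K}\,g_l\|^2.$$
This limit is zero if $V\cap\mathcal K=\{0\}$ almost surely. Conversely, suppose it is zero. By stationarity, $V\cap\mathcal K$ is almost surely orthogonal to every $S_ng_l$. These vectors generate $V$, so $V\cap\mathcal K=\{0\}$. Theorem 1 now gives (a).

*(b)* Choose $K$ so that the error in (a) is below $\varepsilon/2$. On the whole lattice, the network with denoiser $\mathcal D_R$ applies the operator
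$$\sum_{k<K}(\mathcal D_R\Pi_{\mathcal K})^k\mathcal D_RP$$
to $x$. This operator has norm at most $K$ and converges strongly to its ideal counterpart. By (13), the error is below $\varepsilon$ for large $R$.

On the sensor $Q_L$, the output is unchanged at pixels more than $KR$ from the boundary. At any pixel $n$, its norm is at most $K$ times the norm of $x$ on $n+[-KR,KR]^D$. The boundary therefore contributes $O(1/L)$ to the average error.

In the interior, the conditional errors given $m$ are those of a bounded stationary field. A stationary field with trivial tail is ergodic, so the ergodic theorem gives (b).

*(c)* By stationarity, take $n=0$. We may assume that the error is finite. Condition on the mask, fix $b$, and put $f=\Pi_{V_\lambda\cap\mathcal K}\delta_{0,b}$. Then $f_{0,b}=\|f\|^2$.

Define $a\in\mathcal H$ by $\hat a=G^*\Sigma^\dagger\hat f$. Then $G\hat a=\hat f$ and $\|a\|^2\le\|f\|^2/\lambda$. The Gaussian variable $\zeta=\sum_{j,l}a_{j,l}w_{j,l}$ satisfies
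$$\mathbb E[x_j\zeta\mid m]=f_j,\qquad\mathbb E[y_j\zeta\mid m]=m_j^\top f_j=0.$$
Since $y$ is real, the real and imaginary parts of $\zeta$ are both uncorrelated with $y$. So $\zeta$ is independent of $y$ given $m$, and
$$\|f\|^2=\mathbb E[(x_{0,b}-\tilde x_{0,b})\zeta\mid m].$$
The Cauchy–Schwarz inequality gives
$$\mathbb E\big[|x_{0,b}-\tilde x_{0,b}|^2\,\big|\,m\big]\ge\lambda\|f\|^2.$$
Sum over $b$ and average over the mask to obtain the bound. As $\lambda\downarrow0$, $\dim V_\lambda\to\dim V$, so $\operatorname{def}(V_\lambda)\to\operatorname{def}(V)$ by (9). ∎

### E. Proofs of the corollaries

Write $\Psi(U)=\dim(V\cap U)-c(U)$.

**Lemma 5.** *Let the mask be stationary, and let $U$ be an FIR model of dimension $r$. Then $c(U)\ge\varphi(E)$ for some $r$-dimensional subspace $E\subset\mathbb C^B$. For a fair binary mask, $c(U)\ge1-2^{-r}$.*

*Proof.* Order $\mathbb Z^D$ lexicographically, and put
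$$E'=\{f_0:\ f\in U\text{ is finitely supported, and }f_n=0\text{ for all }n>0\}.$$
Filter $U\cap\mathcal H_L$ by the last nonzero pixel. Each of the $L^D$ successive quotients embeds in $E'$. By Lemma 1, $\dim_{\mathbb C}E'\ge r$. Choose $r$ vectors $f$ as above whose values at $0$ span an $r$-dimensional space $E$.

Suppose that $n\in Q_L$ is far enough from the boundary and that $m_n^\top E\ne\{0\}$. Then, for one of the chosen vectors, $S_nf\in U\cap\mathcal H_L$ and the last nonzero entry of $HS_nf$ is at $n$. Images obtained from different $n$ are linearly independent. Taking expectations in (4) gives $c(U)\ge\varphi(E)$.

For the last claim we use Odlyzko's argument [22]. Choose $r$ coordinates on which a basis of $E$ forms an invertible matrix. Given the other coordinates of $m_0$, at most one of the $2^r$ remaining choices makes $m_0^\top E=\{0\}$. ∎

*Proof of Corollary 1.* Taking real or imaginary parts shows that $\varphi(E)\ge\theta$ for every $E\ne\{0\}$. By Lemma 5, $c(U)\ge\theta$ for every nonzero FIR model. So $d\le\theta$ implies (6).

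If $d>1$, then $U=\mathcal H$ violates (6). If $\theta<d\le1$, choose a real $a\ne0$ with $\Pr(m_0^\top a\ne0)<d$. Let $V(\xi)=\mathbb Ca$ on a band of measure $d$, and $\{0\}$ elsewhere. The FIR model with constant fiber $\mathbb Ca$ then violates (6).

If $m_0$ has a density, hyperplanes have probability zero, so $\theta=1$. For $M$ levels, condition on all entries but one with $a_b\ne0$. This gives $\Pr(m_0^\top a=0)\le1/M$, with equality for $a=(1,-1,0,\dots,0)$.

For a binary mask, append a zero to $m_0$. At most $(B+1)^2/4$ of the $\binom{B+1}2$ pairs of entries differ. So some pair differs with probability at most $(B+1)/(2B)$. The difference of that pair is $m_0^\top a$ for some $a\ne0$. ∎

*Proof of Corollary 2.* By (10),
$$\Psi(U)=\dim(V\cap U)+\dim(\mathcal K\cap U)-\dim U.$$
By (8) and (11), the FIR maximizers of $\Psi$ are closed under $\vee$. Maximizers exist by Theorem 1, so there is a largest one, $U$.

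Let $(M_\eta f)_n=e^{2\pi i\eta\cdot n}f_n$. This map sends FIR models to FIR models and translates their fibers by $\eta$. It preserves the ranks in (4), so $c(M_\eta U)=c(U)$.

For a fixed subspace $E$, Lemma 2 shows that $\dim_{\mathbb C}(E\cap U(\xi))$ is almost everywhere constant. Applying this to each of the countably many values of $V(\xi)$ gives $\dim(V\cap M_\eta U)=\dim(V\cap U)$.

Thus $M_\eta U$ is a maximizer of the same dimension as $U$, and so it equals $U$. The function $\xi\mapsto\Pi_{U(\xi)}$ is therefore invariant under every translation, and hence almost everywhere constant. ∎

*Proof of Corollary 3.* Let $U$ be an FIR model of dimension $r$, and put $j=B-r$. Choose a $j\times B$ Laurent polynomial matrix $\Theta(z)$ of rank $j$ whose kernel is $U(\xi)$ almost everywhere.

The vectors $\nu(t)$, $t\in\mathbb C$, span $\mathbb C^B$. So the vectors $\Theta(z)\nu(t)$ span $\mathbb C(z)^j$. Hence, for any set $J$ of layers and indeterminates $t_l$, the matrix $[\Theta(z)\nu(t_l)]_{l\in J}$ has a nonzero minor of order $\min(j,|J|)$. This minor has degree less than $B$ in each $t_l$.

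Substitute $t_l=e^{-2\pi i\xi\cdot u_l}$. By non-resonance, distinct monomials in $(z,t)$ become exponentials with distinct frequencies. The minor becomes a nonzero analytic function of $\xi$, so it is nonzero almost everywhere.

Let $q(\xi)\le B$ count the bands containing $\xi$. The case $U=\{0\}$ shows that $\dim_{\mathbb C}V(\xi)=q(\xi)$ almost everywhere, so $d=\sum_l|A_l|$. In general, almost everywhere,
$$\dim_{\mathbb C}(V(\xi)\cap U(\xi))=(q(\xi)-j)_+\le\frac rB\,q(\xi).$$
By Lemma 5 and concavity, $c(U)\ge1-2^{-r}\ge\frac rB(1-2^{-B})$. Therefore
$$\Psi(U)\le\frac rB\big(d-1+2^{-B}\big).$$
Equality holds for $U=\{0\}$ and for $U=\mathcal H$, so Theorem 1 gives the result. ∎

*Proof of Corollary 4.* Let $U_s$ be the $q$-dimensional FIR model generated by the vectors $f_l=\sum_bs_{l,b}\delta_{bh,b}$. Then $V(\xi)=U_s(\xi)$ on $A$, and $V(\xi)=\{0\}$ elsewhere.

*Reduction to one capacity.* Replacing $U$ by $U\cap U_s$ cannot decrease $\Psi(U)$. So let $U\subset U_s$ have dimension $r$. Then $\dim(V\cap U)=r|A|$. If $r<q$, Lemma 5 gives
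$$c(U)\ge1-2^{-r}\ge\frac r{r+1}\ge\frac rq\,c(U_s).$$
Hence $\Psi(U)\le\frac rq\,(q|A|-c(U_s))$, and Theorem 1 yields
$$\operatorname{def}(V)=(q|A|-c(U_s))_+.$$
The same argument applies without the shear. In that case $U_s$ has constant fiber $\operatorname{span}_ls_l$. For almost all spectra, no nonzero binary vector is orthogonal to $s_1$, so its capacity is $1-2^{-B}$.

*Capacity as a matching number.* We return to the sheared case. The spaces $\operatorname{span}_lS_nf_l$ use disjoint sets of coordinates for different $n$. So, up to $O(L^{D-1})$ dimensions, $U_s\cap\mathcal H_L$ is their sum over $n\in Q_L$. The vector $HS_nf_l$ has entry $\mu_ns_{l,b}$ at pixel $n+bh$. The problem therefore separates into lines parallel to $h$.

On one line, consider the matrix with a column $(n,l)$ for each open site $n\in[0,L)$ and each $l\le q$. Its entry in row $j$ is $s_{l,j-n}$ if $n\le j<n+B$, and zero otherwise. Its rank is at most the size of a maximum matching of columns to rows in their windows.

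We show that equality holds for almost all spectra, by a dominant-term argument of the kind used for superregular matrices [23]. Take the square submatrix given by a maximum matching. Give column $(n,l)$ the position $p=n+(l-1)/q$, and set
$$s_{l,b}=t^{(b-(l-1)/q)^2},\qquad t>0.$$
The nonzero entries become $t^{(j-p)^2}$.

Suppose a perfect matching sends positions $p<p'$ to rows $j>j'$. The corresponding sites satisfy $n\le n'\le j'<j<n+B$, so the two rows can be exchanged. The exchange lowers the total exponent by $2(p'-p)(j-j')>0$. Thus the order-preserving matching is the unique term of lowest order in the determinant, and the determinant is a nonzero polynomial in $s$. There are countably many such submatrices. For almost every $s$, all their determinants are nonzero.

*Computing the matching number.* Process the columns in order. Give each the first unused row in its window, and reject it if there is none (compare Glover [24]). Let $W_n$ be the number of used rows $j\ge n$ after site $n$, with $W_{-1}=0$. These rows form an interval starting at $n$. So $W_n$ satisfies (7), and row $n$ is used exactly when $W_n>0$.

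This matching is maximum. To see this, start a new period at each site $a$ with $W_{a-1}\le1$. Suppose the last rejection in such a period occurs at site $n$. Then rows $a,\dots,n+B-1$ are all used by columns from sites $a,\dots,n$, and those columns meet no other rows. Take these rows from every period with a rejection, together with all remaining columns. They cover every nonzero entry, and their number equals the size of the matching.

The chain (7) can reach $0$ from every state, so it has a unique stationary law. It follows that $c(U_s)=\kappa_q$.

*The values of $\kappa_q$.* The backlog $\beta_n=(W_n-1)_+$ is obtained by clipping $\beta_{n-1}+q\mu_n-1$ to $[0,B-1]$. In stationarity,
$$1-\kappa_q=\tfrac12\Pr(\beta=0).$$
For $q=1$, the stationary backlog is zero. For $q=2$, it is a symmetric walk with holding at the ends, so it is uniform on $B$ states. For $q=B$, $W_n=0$ exactly when the last $B$ aperture values vanish. This gives the three exact values.

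For $q=3$, the identity $(\gamma^2+\gamma^{-1})/2=1$ shows that an unclipped step preserves $\mathbb E\gamma^\beta$. In stationarity, the effects of clipping at the two ends must therefore cancel:
$$(\gamma^{-1}-1)(1-\kappa_3)\le\tfrac12\gamma^{B-1}(1-\gamma^2).$$
Both $\gamma^{-1}-1$ and $1-\gamma^2$ equal $\gamma$, so $1-\kappa_3\le\frac12\gamma^{B-1}$. Finally, (7) is monotone in $q$, so the bound holds for all $q\ge3$. ∎

## VII. Conclusions

One snapshot determines every stationary scene with a given spectrum exactly when no FIR submodel contains more of its degrees of freedom than the camera can measure on that submodel. The criterion covers video and spectral SCI with binary and shifted masks. Unit-step GAP with a mask-independent convolutional denoiser attains it.

Two questions remain open. One is how many stages are needed near the threshold. The other is how far nonlinear denoisers can move the threshold for non-Gaussian scenes under binary masks.
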